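# Boosting Controllers in Closed Loop: Coarse Online Learners versus Accurate Batch Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which learners can be boosted into an optimal feedback controller. We study finite-horizon linear systems with Gaussian process noise and smooth, Lipschitz, convex costs that are strongly convex in the control. The state may be hidden, and the system is accessed through a simulator that can restart from states it has visited.

We show that an online learner suffices if it compares the optimal control with a threshold slightly better than a coin flip, at one fixed inverse-polynomial resolution. From it we compute $\varepsilon$-optimal controls for every $\varepsilon$, in time polynomial in $1/\varepsilon$ and in the parameters of the system and the learner. No demonstrations, coverage or policy completeness are needed.

Black-box batch learners do not suffice. We construct systems of the same kind, with horizon $T$, whose optimal policy is learned by a batch learner with error probability $1/(n+1)$ from $n$ state–control examples. On these systems every algorithm needs $2^{\Omega(T^{1/3})}$ calls to the learner and the simulator.

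## 1 Introduction

The basic theorem of boosting says that a learner with a small edge can be made arbitrarily accurate [23]. Agarwal, Brukhim, Hazan and Lu [1] asked for an analogue in dynamical systems. Their booster competes with convex combinations of weak predictors under losses with memory.

Two things separate that guarantee from the classical one. First, the comparator is evaluated on the inputs that the booster received. A state-feedback controller would have generated different inputs, and the linear-control corollary of [1] accordingly uses disturbance feedback and known dynamics. Second, the guarantee extends only as far as the convex hull of the weak class. It does not promise optimal control.

In this paper we ask whether weak learnability of the optimal *feedback* policy makes optimal control tractable. The difficulty is that nobody supplies labels. The correct control at one stage depends on how the controller behaves later, so labels must be manufactured from the learner's own predictions. Errors in those predictions can grow at every stage.

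For noisy linear systems with convex costs, the answer depends on the learner's protocol. A very weak online learner is enough, while a very strong batch learner is not.

### 1.1 Our contributions

Throughout, the dynamics are linear with Gaussian noise, and the costs are smooth, Lipschitz, convex, and strongly convex in the control. One parameter $K$ bounds the horizon, the control dimension, the inverse noise level and the regularity constants (Assumption 2.1). The algorithm has a simulator with restarts.

| Learner | Its guarantee | Calls needed for an $\varepsilon$-optimal control |
|---|---|---|
| Online (Theorem 3.2) | edge $\gamma$ and excess loss $S$, at resolution $K^{-O(1)}$ | $\mathrm{poly}(K,S,1/\gamma,1/\varepsilon)$ |
| Black-box batch (Theorem 3.6) | exact, except with probability $1/(n+1)$ | $2^{\Omega(T^{1/3})}$ in the worst case, with $K=\mathrm{poly}(T)$, $\varepsilon=1/4$ |

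The first result boosts two things: the learner's edge and its resolution. The resolution does not depend on $\varepsilon$, and neither does the bound of $2S/\gamma$ on the number of training examples. The boosted controller can therefore be far more accurate than anything the learner can represent. It consults the simulator at run time, but never sees the coordinates of the state, the noise, or a model.

The main tool is a test that certifies *global* near-optimality of an arbitrary, possibly discontinuous policy from rollout costs alone. The test has no distribution mismatch coefficient and is polynomial in the control dimension.

The second result shows that the online protocol cannot be replaced by black-box supervised learning. This contrasts with boosting under coverage and completeness, where both protocols work [8].

### 1.2 Applications

Section 4 gives two consequences in the same setting. Suppose a finite class $\Pi$ contains a policy uniformly within $K^{-O(1)}$ of the optimal one. Then $\mathrm{poly}(K,\log|\Pi|,1/\varepsilon)$ simulator steps suffice. Likewise, a linear-loss learner of the kind used in [1], with square-root regret, yields $\varepsilon$-optimal control whenever its convex hull approximates the optimal policy to that fixed precision.

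### 1.3 Related work

**Boosting.** Our notion of edge and excess loss follows [4]. Linear-loss weak learners come from [3], and their multiplicative version from [11]. The closest work beyond [1] is by Brukhim, Hazan and Singh [8], who boost in general Markov decision processes. Their bounds involve distribution mismatch and a policy completeness error, in the tradition of [13]. Xu [25] obtains closed-loop regret bounds for general policy classes on known linear systems by simulating the benchmark policies.

**Policy learning and planning.** In general decision processes, a simulator and a realizable policy class do not suffice [14]. Positive results use an expert [22], coverage conditions [5], realizable values with coverability [19], or quadratic costs with a class of state decoders [20]. General methods for multistage convex optimization have bounds exponential in the horizon [15], the dimension [16], or the smaller of the horizon and a power of the inverse accuracy [26].

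**Borrowed ideas.** The quadratic convergence of policy iteration is classical [21]. Training a learner on labels obtained by self-reduction and checking comes from complexity theory [7, 12, 10]. A recursive search with restarts appears in [19]. We stabilize gradient descent with noise, as in private optimization [2], and analyze inexact gradients as in [9]. The lower bound uses secret sharing [24] and the soundness argument of the sum-check protocol [18]. Blum [6] separated efficient batch and online learning for classification.

## 2 Setting and definitions

**Dynamical system.** The state at stage $t\le T$ is $x_t=(z_t,y_t)$, with $y_t\in\mathbb R^d$ and

$$y_{t+1}=Ay_t+Bu_t+b(z_t)+\sigma\omega_t,\qquad \omega_t\sim N(0,I)\text{ i.i.d.}$$

The context $z_t$ is a Markov chain on a standard Borel space. It records the stage, is unaffected by the controls, and is independent of the Gaussian noise. It may hold a whole history, so correlated disturbances and time-varying costs are allowed.

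Controls lie in a known compact convex set $U\subseteq[-1,1]^m$, with projection $\Pi_U$. The stage cost is $c(x,u)\ge0$. All maps are Borel, and $|\cdot|$ is the Euclidean norm.

A *policy* is a possibly randomized map from states to $U$. We write $V^\pi(x)$ for its expected remaining cost, and $Q^\pi(x,u)$ for that cost when the first control is $u\in[-1,1]^m$.

**Assumption 2.1.** For a known integer $K\ge2$:

1. $T$, $m$, $1/\sigma$, $\|B\|$ and $\|A^k\|$ for $k\le T$ are at most $K$.
2. For every $z$, the cost is $K$-Lipschitz in $(y,u)\in\mathbb R^d\times[-1,1]^m$ and has a $K$-Lipschitz gradient. Moreover, $c-|u|^2/(2K)$ is convex in $(y,u)$.
3. From any state, with any first control and any policy, the remaining cost has finite mean and standard deviation at most $K$.

Suppose $|b|\le K$ and the cost depends on $z$ only through the stage. Then item 3 follows from the others after enlarging $K$ to $\mathrm{poly}(K,d,\sigma)$.

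The optimal policy $\pi^*$ is unique (Appendix A), and its value functions are $V^*$ and $Q^*$. A control $u\in U$ is **$\theta$-good** at $x$ if $Q^*(x,u)-V^*(x)\le\theta$. A policy is $\theta$-good if all its outputs are.

A *plan* from $x$ is a sequence of controls in $U$, each depending on the contexts so far, the past noise and independent coins. Write $J$ for its expected cost. Telescoping gives, for every policy $\pi$,

$$J-V^\pi(x)=\sum_k\mathbb E\big[Q^\pi(x_k,u_k)-V^\pi(x_k)\big].\tag{1}$$

**Simulator.** The algorithm holds opaque handles to states. Given a handle and $u\in[-1,1]^m$, the simulator returns the cost and a handle to a fresh next state. Handles can be reused. Each carries an observation, an arbitrary function of the state, which only the learner reads.

**Weak online learners.** A *question* $(x,i,\tau)$ asks for the sign of $\pi_i^*(x)-\tau$, where $\tau\in[-1,1]$. Its *margin* is $|\pi_i^*(x)-\tau|$. A *valid example* is a question of margin greater than $\rho$, together with a vector $v$ satisfying $|v-\pi^*(x)|\le\rho$.

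A learner $\mathcal A$ maps a list $Z$ of examples and a question to a random sign. Each call uses fresh coins. The learner is **$(\gamma,S,\rho)$-weak** if, for every sequence of $n$ valid examples,

$$\sum_{k=1}^n\Pr\big[\mathcal A\text{ errs on question }k\text{, given examples }1,\dots,k-1\big]\le\Big(\frac12-\gamma\Big)n+S.\tag{2}$$

An online algorithm with internal randomness fits this definition if it is rerun on $Z$ with fresh coins. Nothing is promised on invalid examples.

**Batch learners.** A batch learner maps a sample of pairs $(x,v)$ to a policy $h$, available as a black box. It is **accurate** if the following holds for every distribution over pairs with $\|v-\pi^*(x)\|_\infty\le1/4$. Given $n$ independent examples and a fresh $x$,

$$\Pr[h(x)\neq\pi^*(x)]\le\frac1{n+1}.$$

Both kinds of learner are trained on whole control vectors.

## 3 Main results

### 3.1 Boosting a coarse online learner

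We first collect the regularity that the noise provides. The proof is in Appendix A.

**Lemma 3.1.** There is an absolute integer $c_0$ such that $\Gamma=K^{c_0}\ge10^4$ has the following properties, for every policy $\pi$ and state $x=(z,y)$.

- (a) $Q^*(x,\cdot)$ is $(1/\Gamma)$-strongly convex.
- (b) $Q^\pi$ has a $\Gamma$-Lipschitz gradient in $(y,u)$. Also $|\nabla_uQ^\pi|\le\Gamma$, and $Q^\pi(x,\cdot)$ varies by at most $\Gamma$ on the cube.
- (c) If $\pi$ is $\theta$-good, then $|\nabla_uQ^\pi-\nabla_uQ^*|\le\Gamma\theta$.
- (d) Any two plans from $x$, driven by the same contexts and noise, satisfy $|y_k-y_k'|\le\Gamma$ and $|u_k-u_k'|\le\Gamma$ for all $k$.

In particular, for $u\in U$,

$$\frac{|u-\pi^*(x)|^2}{2\Gamma}\le Q^*(x,u)-V^*(x)\le\Gamma|u-\pi^*(x)|.\tag{3}$$

We fix the constants

$$s=\Gamma^{-18},\qquad\lambda=\Gamma^{-24},\qquad\rho=\Gamma^{-38},\qquad\theta_0=s^2,\qquad\theta_j=\Gamma^{-4-2^{j-1}}\quad(j\ge1).$$

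The exponents are not optimized.

**Theorem 3.2.** Suppose Assumption 2.1 holds and $\mathcal A$ is $(\gamma,S,\rho)$-weak. Let $\varepsilon,\delta\in(0,1)$. Given any $r$ adaptively chosen states, Algorithm 1 returns an $\varepsilon$-good control at each of them, with probability at least $1-\delta$. It uses

$$\mathrm{poly}(K,S,1/\gamma,1/\varepsilon,1/\delta,r)$$

simulator steps, learner calls, projections and arithmetic operations, with an absolute exponent. The learner receives at most $2S/\gamma$ examples.

By (1), running the algorithm as a controller has expected cost at most $V^*(x_1)+T(\varepsilon+\Gamma\delta)$.

The algorithm has three components. Let $\zeta\le\Gamma^{-4}$ be a failure probability, to be chosen later.

**Descent.** We can estimate $\nabla_uQ^\pi(x,u)$ within $\eta$, except with probability $\zeta$, from $\mathrm{poly}(\Gamma/\eta)\ln(1/\zeta)$ rollouts. To do so, take coordinate differences of width $\eta/(\Gamma\sqrt m)$ inside the cube, and estimate each value by a median of means. This calls $\pi$ only at stages later than that of $x$.

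The procedure $\mathrm{Descend}(\pi,x,\eta,s',I)$ starts from a fixed $v_0\in U$, *the same for every state*. It performs $I$ steps

$$v_{j+1}=\Pi_U\Big(v_j-\frac{\hat g_j+\xi_j}{2\Gamma}\Big)$$

and returns $v_I$. Here $\hat g_j$ estimates $\nabla_uQ^\pi(x,v_j)$ within $\eta$, and $\xi_j$ is uniform on $[-s',s']^m$.

**Lemma 3.3.** Let $\pi$ be $\theta$-good, let $\eta+\Gamma\theta+\sqrt m\,s'\le e\le1$, and let $I\ge8\Gamma^2\ln(1/e)$. If all gradient estimates succeed, the output of Descend is $4\Gamma e^2$-good.

The proof is in Appendix A. With $\eta=\Gamma\theta$ and $s'=0$, the lemma turns a $\theta$-good policy into a $\Gamma^4\theta^2$-good control.

**Certification.** A pair $(x,u)$ *passes the test* if both of the following hold.

1. A fresh estimate $\hat g$ of $\nabla_uQ^\pi(x,u)$, of accuracy $\lambda$, satisfies
$$\min_{v\in U}\{\hat g\cdot(v-u)+\Gamma|v-u|^2\}\ge-2s^2.$$
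2. A fresh run of $\mathrm{Descend}(\pi,x,\lambda,s,\Gamma^3)$ ends within $4\Gamma^2s$ of $u$.

The first condition asks for approximate stationarity. The function $Q^\pi(x,\cdot)$ need not be convex, so a stationary policy could still jump between distant local minima as the state varies. The second condition rules this out without examining any neighboring state.

The procedure $\mathrm{Check}(\pi,x)$ draws $u\sim\pi(x)$. It samples $\lceil3s^{-2}\ln(1/\zeta)\rceil$ trajectories that start with $(x,u)$ and then follow $\pi$, and tests every pair on them. If all pairs pass, it returns $u$. Otherwise it raises an *alarm*.

**Lemma 3.4 (completeness).** If $\pi$ is $\theta_0$-good and all gradient estimates succeed, Check raises no alarm.

*Proof.* Consider a tested pair $(x,u)$. Since $u$ is $s^2$-good, every $v\in U$ satisfies

$$\nabla_uQ^*(x,u)\cdot(v-u)+\tfrac\Gamma2|v-u|^2\ge-s^2.$$

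By Lemma 3.1(c), $|\hat g-\nabla_uQ^*(x,u)|\le\lambda+\Gamma s^2\le2s$. The first condition now follows from $2s|v-u|\le\frac\Gamma2|v-u|^2+2s^2/\Gamma$.

For the second condition, apply Lemma 3.3 with $e=\Gamma s$. This is allowed because $136\,\Gamma^2\ln\Gamma\le\Gamma^3$. By (3), the descent ends within $3\Gamma^2s$ of $\pi^*(x)$, and $u$ is within $\Gamma^2s$ of $\pi^*(x)$. ∎

**Lemma 3.5 (soundness).** For every policy $\pi$, the probability that $\mathrm{Check}(\pi,x)$ returns a control that is not $\theta_1$-good is at most $\zeta$.

*Proof.* Condition on the first control, and modify $\pi$ to play it at the stage of $x$. Call a pair *sound* if it passes the test with probability at least $2/3$.

Suppose that at some stage the trajectory's pair is unsound with probability greater than $s^2$. Then each sampled trajectory causes an alarm with probability at least $s^2/3$, so Check returns with probability at most $\zeta$. We may therefore assume that every stage is unsound with probability at most $s^2$. It suffices to prove that $\Delta:=V^\pi(x)-V^*(x)\le\theta_1$.

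*Step 1: sound pairs are nearly locally optimal.* If $(x',\tilde u)$ is sound, some successful gradient estimate satisfies the first condition. Lemma 3.1(b) then gives, for all $v\in U$,

$$Q^\pi(x',\tilde u)-Q^\pi(x',v)\le2s^2+\lambda|v-\tilde u|+\tfrac32\Gamma|v-\tilde u|^2\le3s^2+2\Gamma|v-\tilde u|^2.\tag{4}$$

*Step 2: sound pairs at nearby states have nearby controls.* Let $((z,y),u)$ and $((z,y'),\tilde u)$ be sound, with $|y-y'|\le\lambda\Gamma$. We couple the two descents in the second condition.

While their iterates agree, successful gradient estimates differ by at most $\Gamma^2\lambda+2\lambda\le2\Gamma^2\lambda$. Shifting the uniform law on $[-s,s]^m$ by $w$ changes it by at most $\sqrt m|w|/(2s)$ in total variation. Hence the descents separate with probability at most $\Gamma^{-7/2}+2\zeta$ per step. Over $\Gamma^3$ steps, their output laws are at distance less than $1/3$.

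One law puts mass at least $2/3$ on the ball of radius $4\Gamma^2s$ around $u$. The other does so around $\tilde u$. The balls must intersect, so

$$|u-\tilde u|\le8\Gamma^2s.\tag{5}$$

*Step 3: move slightly toward the optimal plan.* Run $\pi$ and $\pi^*$ from $x$ with the same contexts and noise, obtaining controls $u_k$ and $u_k^*$. Consider the plan

$$u_k'=(1-\lambda)u_k+\lambda u_k^*,$$

with states $x_k'=(z_k,y_k')$. By linearity and convexity, its cost is at most $V^\pi(x)-\lambda\Delta$. By Lemma 3.1(d), both $|y_k'-y_k|$ and $|u_k'-u_k|$ are at most $\lambda\Gamma$.

Draw $\tilde u_k\sim\pi(x_k')$ with fresh coins. Identity (1) gives

$$\lambda\Delta\le\sum_k\mathbb E\big[Q^\pi(x_k',\tilde u_k)-Q^\pi(x_k',u_k')\big].\tag{6}$$

*Step 4: the new pairs are usually sound.* At the first stage, the new pair equals the old one. At a later stage, condition on the past and on $z_k$. Then $y_k$ and $y_k'$ are Gaussian with covariance $\sigma^2I$, and their means are at most $\lambda\Gamma$ apart. Their densities satisfy

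$$p'\le2p+2(\sqrt{p'}-\sqrt p)^2,\qquad\int(\sqrt{p'}-\sqrt p)^2\le\frac{\lambda^2\Gamma^2}{4\sigma^2}.$$

Integrate these against the probability that $\pi$ produces an unsound pair at a given state. It follows that $(x_k',\tilde u_k)$ is unsound with probability at most $2s^2+\lambda^2\Gamma^4/2\le3s^2$.

*Conclusion.* When both $(x_k,u_k)$ and $(x_k',\tilde u_k)$ are sound, (5) gives $|u_k'-\tilde u_k|\le9\Gamma^2s$. By (4), the integrand in (6) is then at most $3s^2+162\Gamma^5s^2$. The remaining event has probability at most $4s^2$, and on it the integrand is at most $\Gamma$.

Each term of (6) is therefore at most $\Gamma^6s^2$, and

$$\Delta\le\Gamma^7s^2/\lambda=\Gamma^{-5}=\theta_1.\qquad∎$$

**Voting.** Given a list $Z$, the policy $\pi_Z$ locates each coordinate of the control by $\lceil\log_2(2/\rho)\rceil$ bisection steps on $[-1,1]$. Each comparison is decided by a majority of $N$ calls to $\mathcal A$, where $N$ is the least odd integer that is at least $2\gamma^{-2}\ln(1/\zeta)$. The vector of final midpoints is projected onto $U$.

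Suppose all questions of margin greater than $3\rho$ are answered correctly. Then the result is within $4\sqrt m\rho$ of $\pi^*(x)$, and by (3) it is $\theta_0$-good. Thus:

> (★) If $\pi_Z$ outputs a control that is not $\theta_0$-good, it voted wrongly on a question of margin greater than $3\rho$.

We now combine the components by defining

$$\mathrm{Solve}_1(x)=\mathrm{Check}(\pi_Z,x),$$

$$\mathrm{Solve}_{j+1}(x)=\mathrm{Descend}\big(\mathrm{Solve}_j,\;x,\;\Gamma\theta_j,\;0,\;\lceil8\Gamma^2\ln(1/\theta_j)\rceil\big).$$

An alarm aborts all enclosing calls. Its *transcript* lists the states, questions and votes in all calls to $\pi_Z$ made by the Check that raised it.

**Algorithm 1: Closed-loop boosting**

Let $j_*$ be the least $j\ge8$ with $\theta_j\le\varepsilon$. Start with $Z$ empty, and keep $Z$ between requests. On a request at $x$:

1. Run $\mathrm{Solve}_{j_*}(x)$. If it returns a control, output that control.
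2. Otherwise let $\mathcal L$ be the transcript of the alarm. For each state $x'$ in $\mathcal L$:
   - Run $\mathrm{Solve}_8(x')$. If it raises an alarm, restart step 2 with the new transcript.
   - Let $v$ be the returned control. Look in $\mathcal L$ for a question $(x',i,\tau)$ with $|v_i-\tau|>2\rho$ whose vote differs from $\mathrm{sign}(v_i-\tau)$. If there is one, append $(x',i,\tau,v)$ to $Z$ and go to step 1.
3. Declare failure if step 2 finds no such question, or if $|Z|$ would exceed $2S/\gamma$. After a failure, output $v_0$.

*Proof of Theorem 3.2.* Let $\Lambda$ be the maximum of $\Gamma,S,1/\gamma,1/\varepsilon,1/\delta,r$ and a large absolute constant. Set $\zeta=\exp(-\ln^2\Lambda)$.

*Work.* For an absolute $c$, a run of $\mathrm{Solve}_{j+1}$ makes at most $\theta_j^{-c}\ln(1/\zeta)$ calls to $\mathrm{Solve}_j$ and other operations. Since $1/\theta_j\le\Gamma^{5\cdot2^{j-1}}$, the exponents form a geometric series:

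$$\prod_{j<j_*}\theta_j^{-c}\le\Gamma^{5c\,2^{j_*-1}}.$$

If $j_*>8$, minimality gives $\Gamma^{2^{j_*-2}}<1/\varepsilon$. So in all cases the product is $\Lambda^{O(1)}$, and $j_*=O(\ln\ln\Lambda)$. The logarithmic factors contribute $\exp(O((\ln\ln\Lambda)^2))=O(\Lambda)$. One Check also costs $\Lambda^{O(1)}$.

A run of $\mathrm{Solve}_8(x')$ calls Check only at stages later than that of $x'$. Hence every restart of step 2 strictly increases the stage of the alarm, and there are at most $T$ passes per appended example. The total work is at most a deterministic bound $W=\Lambda^{O(1)}$.

*Faults.* Call each of the following events a *fault*.

- (F1) A vote is wrong on a question of positive margin, although a single call errs on it with probability at most $(1-\gamma)/2$.
- (F2) Check returns a control that is not $\theta_1$-good.
- (F3) Check raises an alarm, although all controls it received from $\pi_Z$ were $\theta_0$-good.
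- (F4) $\mathrm{Solve}_{j+1}$ returns a control that is not $\theta_{j+1}$-good, although all its calls to $\mathrm{Solve}_j$ returned $\theta_j$-good controls.

Each execution uses fresh randomness, and $Z$ is fixed while it runs. Conditionally on the past, (F1) and (F2) have probability at most $\zeta$, by Hoeffding's inequality and Lemma 3.5.

For (F4), define an ideal policy, used only in the analysis. It runs $\mathrm{Solve}_j$ and keeps the result if that is a $\theta_j$-good control. Otherwise, including after an alarm, it outputs $\pi^*$. This policy is $\theta_j$-good at every state.

On event (F4), the actual descent coincides with the descent that uses the ideal policy and the same randomness. Since $16\Gamma^3\theta_j^2\le\theta_{j+1}$, Lemma 3.3 shows that a gradient estimate of the ideal run has failed. This has probability at most $W\zeta$. The same substitution for $\pi_Z$, with Lemma 3.4, bounds (F3) by $W\zeta$.

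A fault therefore occurs with probability $O(W^2\zeta)\le\delta$. Assume from now on that none occurs.

*Correctness.* By induction on $j$, every control returned by $\mathrm{Solve}_j$ is $\theta_j$-good. In particular, every output of step 1 is $\varepsilon$-good. By (3), every label $v$ in step 2 is within $\sqrt{2\Gamma\theta_8}\le\rho$ of the optimal control.

*Progress.* Every transcript contains a call that returned a control that is not $\theta_0$-good. By (★), it contains a wrong vote of margin greater than $3\rho$. For that question $|v_i-\tau|>2\rho$, so a pass without a new alarm appends an example.

Conversely, any appended question has margin greater than $\rho$, and its answer is $\mathrm{sign}(v_i-\tau)$. So the example is valid and the vote on it was wrong. As (F1) did not occur, a single call errs on it with probability greater than $(1-\gamma)/2$.

Inequality (2) holds for every valid sequence, however it was chosen. For a list of $n$ such examples it gives

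$$\frac{1-\gamma}2\,n\le\Big(\frac12-\gamma\Big)n+S,$$

that is, $n\le2S/\gamma$. Hence the algorithm never declares failure. ∎

The proof uses (2) only to count examples. With an arbitrary learner, the algorithm may declare failure, but with high probability every control output by step 1 is still $\varepsilon$-good.

### 3.2 Batch learners cannot be boosted efficiently

We count one *call* for each simulator step, training example and evaluation of a learned policy.

**Theorem 3.6.** For every sufficiently large $\ell$, there is a distribution over pairs of a system and an accurate batch learner with the following properties.

- Every system satisfies Assumption 2.1, with $T=\Theta(\ell^3)$ and $K=\mathrm{poly}(\ell)$.
- Any algorithm that makes at most $2^{\ell-1}$ calls outputs a $\frac14$-good initial control with probability at most $1/10$.

This holds even if the dynamics are known, the state is visible, and any state can be queried.

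The proof is in Appendix B. As usual for black-box lower bounds, the learner depends on the instance.

Each state receives a hidden rank, and a correct example teaches the learner the optimal control at all states of equal or lower rank. This is accurate under every fixed distribution. However, the states that must be labeled next are exponentially rare until the preceding rank has been learned. The algorithm is forced to step through a binary counter.

## 4 Boosting standard online learners

Both corollaries use Assumption 2.1, the simulator of Section 2, and the fixed $\rho=\Gamma^{-38}$. Policies may be functions of the observations alone.

**Corollary 4.1.** Suppose a finite class $\Pi$ contains a policy $f$ with $\|f(x)-\pi^*(x)\|_\infty\le\rho$ for all $x$. Then $\mathrm{poly}(K,\log|\Pi|,1/\varepsilon,1/\delta)$ simulator steps suffice to find an $\varepsilon$-good control at a given state, with probability $1-\delta$.

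*Proof.* The policy $f$ answers every question of margin greater than $\rho$ correctly. The halving algorithm [17] is therefore $(1/2,\log_2|\Pi|,\rho)$-weak. ∎

Next let $\mathcal F$ be a class of maps from states to $\mathbb R^m$, and let $\gamma\in(0,1]$. Suppose an online algorithm predicts $a_k\in[-1,1]^m$ at $x_k$. Suppose also that, for all sequences of states and of vectors with $|g_k|\le1$, and for all $f\in\mathcal F$,

$$\sum_{k\le n}\mathbb E[g_k\cdot a_k]\le\gamma\sum_{k\le n}g_k\cdot f(x_k)+C\sqrt n.\tag{7}$$

For $\gamma=1$, this is the linear-loss assumption of [1], without memory and with square-root regret.

**Corollary 4.2.** Suppose some $\bar f\in\mathrm{conv}(\mathcal F)$, clipped coordinatewise to $[-1,1]$, is uniformly within $\rho/2$ of $\pi^*$ in each coordinate. Then Theorem 3.2 applies, with complexity $\mathrm{poly}(K,C,1/\gamma,1/\varepsilon,1/\delta,r)$.

*Proof.* Answer the question $(x,i,\tau)$ with $+1$ with probability $\frac12+\frac14(a_i-\gamma\tau)$, where $a$ is the prediction at $x$. For an example with answer $o\in\{\pm1\}$, feed the algorithm the loss vector $-o\,e_i$.

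Every valid example satisfies $o(\bar f_i(x)-\tau)\ge\rho/2$. By linearity, (7) also holds for $\bar f$. So the expected number of errors is at most

$$\frac n2-\frac{\gamma\rho n}8+\frac{C\sqrt n}4\le\Big(\frac12-\frac{\gamma\rho}{16}\Big)n+\frac{C^2}{4\gamma\rho}.\qquad∎$$

For example, take a kernel bounded by one, and let $\mathcal F$ be the ball of radius $R\ge1$ in its Hilbert space. Online gradient descent over the unit ball satisfies (7) with $\gamma=1/R$ and constant $C$. Coarse approximation by this one ball then gives arbitrarily accurate control in time polynomial in $R$.

## 5 Conclusions

For the systems of Assumption 2.1, weak online learnability of the optimal policy at one fixed resolution gives optimal control to any accuracy in polynomial time. Black-box batch learnability does not.

The positive result needs stochastic disturbances, Gaussian noise and a simulator with restarts. It does not cover the adversarial setting of [1], and its exponents are too large for practical use. We leave open whether strong convexity can be removed, and whether the exponent $1/3$ in Theorem 3.6 is tight.

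## A Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 3.1

By backward induction, $V^*(z,\cdot)$ is convex, and $Q^*(x,\cdot)$ is continuous and $(1/K)$-strongly convex. Its minimizer is therefore unique and Borel in $x$. This proves (a). By (1), $V^*$ is also the minimum cost over all plans.

Two plans started at stage $t$ from $(z,y)$ and $(z,y')$, with the same contexts and noise, satisfy

$$y_k-y_k'=A^{k-t}(y-y')+\sum_{j=t}^{k-1}A^{k-1-j}B(u_j-u_j').$$

This proves (d). Because the costs are Lipschitz, it also shows that $V^*(z,\cdot)$ is $K^{O(1)}$-Lipschitz and that $0\le V^\pi-V^*\le K^{O(1)}$.

Now write

$$Q^\pi(x,u)=c(x,u)+\mathbb E\,V^\pi\big(z',Ay+Bu+b(z)+\sigma\omega\big),$$

and split $V^\pi=V^*+(V^\pi-V^*)$. We use two standard facts, both obtained by differentiating the Gaussian density.

- Smoothing an $L$-Lipschitz function gives gradient norm at most $L$ and Hessian norm at most $L/\sigma$.
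- Smoothing a function bounded by $e$ gives gradient norm at most $e/\sigma$ and Hessian norm at most $2e/\sigma^2$.

Together they give (b). If $\pi$ is $\theta$-good, then (1) gives $0\le V^\pi-V^*\le T\theta$, and the second fact gives (c). ∎

### A.2 Proof of Lemma 3.3

Write $F=Q^*(x,\cdot)$ and $u^*=\pi^*(x)$. At an iterate $v$, the direction $g=\hat g+\xi$ is within $e$ of $\nabla F(v)$. Smoothness, strong convexity and Young's inequality give, for all $w\in U$,

$$F(w)-F(v)\le g\cdot(w-v)+\Gamma|w-v|^2+\frac{e^2}{2\Gamma},$$

$$F(u^*)-F(v)\ge g\cdot(u^*-v)+\frac{|u^*-v|^2}{4\Gamma}-\Gamma e^2.$$

The next iterate $v^+$ minimizes the right side of the first inequality over $U$. Compare it with $w=v+\kappa(u^*-v)$, where $\kappa=1/(4\Gamma^2)$, and apply the second inequality. This yields

$$F(v^+)-F(u^*)\le(1-\kappa)\big(F(v)-F(u^*)\big)+3\kappa\Gamma e^2.$$

The initial gap is at most $\Gamma$. After $I\ge8\Gamma^2\ln(1/e)$ steps, the gap is at most $\Gamma e^2+3\Gamma e^2$. ∎

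## B Proof of Theorem 3.6

### B.1 The systems

Fix a prime $q\in[41\ell,82\ell]$, and set $D=q\ell^2$ and $T=D+\ell$. The context is a node in a complete tree of depth $T-1$. The children of $w$ are $wa$ for $a\in\mathbb F_q\setminus\{0\}$. The context starts at the root and moves to a uniformly random child at each stage.

**Secrets.** Every node $v$ of depth less than $D$ owns $\ell$ independent *sharings*. A sharing assigns a polynomial $P_w$ over $\mathbb F_q$, of degree at most two, to each descendant $w$ at distance $0,\dots,\ell-1$. It is uniformly random subject to the linear constraints $P_{wa}(0)=P_w(a)$.

The *value* of such a node $w$ is $P_w(0)$. The descendants at distance $\ell$ are the sharing's *leaves*, and the leaf $wa$ has value $P_w(a)$. The *secret* is the value of $v$.

**Controls and costs.** A control has blocks $u^{i,j}$ for $1\le i\le\ell$ and $0\le j<\ell$. Each block is a probability vector indexed by the $q^3$ polynomials. At a given node, block $(i,j)$ belongs to the $i$-th sharing of the ancestor at distance $j$, if that sharing exists.

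The dynamics are $y_{t+1}=u_t+\sigma\omega_t$, with $\sigma=q^{-5}$. Let $E_a$ be the linear map that sends the indicator of $P$ to the indicator of $P(a)$. For $\xi\in\mathbb R^q$, define

$$\psi(\xi)=\sum_{h}\Big(\sqrt{\xi_h^2+\sigma^2}-\sigma\Big),\qquad\text{so that}\qquad\|\xi\|_1-q\sigma\le\psi(\xi)\le\|\xi\|_1.$$

The cost at a node $wa$ is $\sigma|u|^2/2$, plus one term

$$\psi\big(E_ay^{i,j-1}-E_0u^{i,j}\big)$$

for the $i$-th sharing of the ancestor at distance $j$, for each $i$ and each $1\le j\le\ell$ for which that sharing exists. For $j=\ell$, the vector $E_0u^{i,\ell}$ stands for the indicator of the leaf's value. At the root, the cost is $\sigma|u|^2/2$.

Thus a cost function reveals only the leaf values at its own node. The costs are convex, smooth and Lipschitz with $\mathrm{poly}(q)$ constants. Every later $y_t$ is a bounded vector plus Gaussian noise, which bounds the variance of the remaining cost. So Assumption 2.1 holds with $K=\mathrm{poly}(\ell)$.

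**Lemma B.1.** Let $u$ be $\theta$-good at a state whose node $v$ has depth less than $D$. For each $i$, the block $u^{i,0}$ puts mass at least $0.94-\theta$ on the polynomial $P_v$ of the $i$-th sharing.

*Proof.* Consider the plan that plays $u$ and then acts optimally. Replace the blocks of this one sharing by the indicators of its true polynomials. Keep all other controls as the same functions of the contexts and noise.

Only this sharing's cost terms change, and their new expected total is at most $\ell(\sigma q^3+\sigma/2)$. The modified plan costs at least $V^*$. So in the original plan, the sharing's $\psi$-terms have expected total at most $\ell(\sigma q^3+\sigma/2)+\theta$.

Let $p_j$ be the expected mass that the original plan puts on the true polynomial at distance $j$, and set $p_\ell=1$. A wrong polynomial agrees with the true one at no more than two points. The child $a$ is drawn after the control is chosen. Hence $E_au^{i,j}$ puts expected mass at most $p_j+2/(q-1)$ on the child's value.

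At that child, $E_0u^{i,j+1}$ puts expected mass at least $p_{j+1}$ on the same value. Writing $\psi_{j+1}$ for the corresponding cost term and accounting for the noise,

$$p_{j+1}-p_j\le\frac2{q-1}+\mathbb E\psi_{j+1}+q\sigma+\sigma q^3.$$

Summing over $j$ gives

$$1-p_0\le\frac{2\ell}{q-1}+\frac{3\ell}{q^2}+\theta\le0.06+\theta.\qquad∎$$

Consequently, all $\ell$ secrets of $v$ can be *decoded* from any $\frac14$-good control, and from any vector within $1/4$ of $\pi^*$ in each coordinate. In each block $(i,0)$, the true polynomial is the unique coordinate exceeding $1/2$.

### B.2 The learner

Give each node of depth less than $D$ an independent, uniformly random *exit* child. Split the first $D$ steps into $\ell$ consecutive *segments* of $q\ell$ steps each.

The *rank* of a node is an $\ell$-bit number, with the first bit most significant. Bit $j$ is $0$ if the path to the node has taken an exit in segment $j$, and is $1$ otherwise. We use three properties:

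- The root has rank $2^\ell-1$.
- Ranks never increase along a path.
- At most one child of a node has a different rank from that node.

The learner keeps the examples whose labels are within $1/4$ of $\pi^*$ in each coordinate. Let $H$ be their largest rank, or $-1$ if there are none. The learner returns the policy that equals $\pi^*$ at ranks at most $H$ and is a fixed control elsewhere.

By exchangeability, a fresh example outranks $n$ independent ones with probability at most $1/(n+1)$. So the learner is accurate.

### B.3 The lower bound

We pass to a game with a counter $R$, initially $-1$. The player *touches* nodes, and a touch of $w$ has the following effects.

- If $w$ has depth at least $D$, then $R$ becomes $\max\{R,\mathrm{rank}(w)\}$.
- The player learns $R$, the cost function at $w$, and whether $\mathrm{rank}(w)\le R$.
- If $\mathrm{rank}(w)\le R$, the node is *open*. The player then also learns its rank and all cost functions in its subtree. These determine $\pi^*$ at $w$.

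One touch simulates one call of the algorithm. This is immediate for a simulator step, and for evaluating a policy with $H\le R$. For a training example at an open node, the player determines whether the learner would keep it. At any other node, the player discards the example and records its decoded secrets as a *guess*.

This keeps $H\le R$. By Lemma B.1, the simulation is faithful unless some guess is correct. Fix the algorithm's coins and the simulator's randomness. There are at most $n=2^{\ell-1}$ touches.

**The counter moves slowly.** Let $v$ be a node at the start of segment $j$, and let $t(v)$ be its rank with bit $j$ set to $0$. A touch is *deep under $v$* if it is to a descendant of $v$ at or beyond the end of segment $j$. Such a touch is a *jump at $v$* if its path takes no exit in segment $j$ and $R<t(v)$ just before the touch.

A touch that raises $R$ by two or more is a jump. To see this, let $j$ be the first bit at which the touched rank differs from $R+1$. That bit is $1$ in the rank and $0$ in $R+1$. So $R+1\le t(v)$ for the corresponding ancestor $v$.

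Now fix a history with no jump, a segment $j$, and the ancestor $v$ of the next touch at the start of that segment. Suppose the touch is deep under $v$ and $R<t(v)$. Condition on all hidden data except the exits in segment $j$ below $v$.

All nodes below $v$ within this segment have rank at least $t(v)$, so none has been open. Every earlier deep touch under $v$ took an exit in the segment, and the answer to it does not depend on which exit it took. The history therefore conditions these exits only on the event that each of those earlier paths takes one.

A fixed path avoids the exits with probability $(1-1/(q-1))^{q\ell}\le e^{-\ell}$. So the conditional probability of a jump at $v$ is at most

$$\frac{e^{-\ell}}{1-ne^{-\ell}}\le2e^{-\ell}.$$

Summing over segments and touches, a jump occurs with probability at most $2\ell ne^{-\ell}$. Without a jump, $R<n<2^\ell-1$, so the root never opens. The decoded final output is then one more guess.

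**Guesses fail.** Consider a guess at a node $v$, so that $\mathrm{rank}(v)>R$. Condition on the history, the exits, and all sharings not owned by $v$.

Call a descendant of $v$ *core* if it has the same rank as $v$. No core node has been open. Hence every revealed leaf of $v$'s sharings is either non-core or has been touched.

Call a core leaf *pinned* if it has been touched. Call any other core node *pinned* if at least two of its core children are pinned. Pinning $v$ would take $2^\ell$ touches, so $v$ is not pinned.

We claim that the subtree of every unpinned core node has a sharing with value $1$ at that node and value $0$ at all revealed leaves. This is clear for a leaf.

An unpinned inner node has at most one non-core child and at most one pinned child. Choose a polynomial $P$ of degree at most two that vanishes at those children and has $P(0)=1$. Use the zero sharing below those children. Below every other child $a$, use the inductively constructed sharing multiplied by $P(a)$. This proves the claim.

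Adding any multiple of the resulting sharing to one of $v$'s sharings preserves both the uniform distribution and the history, and shifts the secret by that multiple. The $\ell$ secrets are therefore conditionally independent and uniform. So each guess is correct with probability $q^{-\ell}$.

Altogether, the algorithm succeeds with probability at most

$$2\ell ne^{-\ell}+(n+1)q^{-\ell}\le\ell(2/e)^\ell+(2/q)^\ell,$$

which is below $1/10$ for large $\ell$. ∎
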